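# Shapley Value Computation Is Not Always a Matter of Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every Boolean query, Shapley value computation (SVC) reduces to counting satisfying sub-databases by size. Bienvenu, Figueira and Lafourcade proved the converse for broad classes of homomorphism-closed queries. We show that the converse fails in general, even for plain model counting (MC). First, with no complexity assumption, we construct a decidable, isomorphism-invariant query for which MC has no polynomial-time Turing reduction to SVC. Second, we construct a homomorphism-closed query with one constant that satisfies their pseudo-connectedness hypothesis, but for which SVC is in FP and MC is #P-hard on databases obeying one primary key. The key can be dropped for a monotone polynomial-time query that reads constants as numbers. In these last two settings, we also show that the known reductions among six Shapley and counting problems are the only ones valid for all queries, unless #P ⊆ FP.

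## 1 Introduction

The Shapley value of a fact measures its share in the answer to a query [13]. Algorithms for this value usually count the sub-databases that satisfy the query, and hardness proofs usually recover such counts from it. One direction is fully general: SVC reduces to probabilistic query evaluation [6], and more precisely to fixed-size generalized model counting, FGMC [4].

Bienvenu, Figueira and Lafourcade [4] studied the other direction. They reduced FGMC to SVC for pseudo-connected and for decomposable queries, and read this as evidence that SVC is itself a counting problem. They also organized the related problems into a diagram, part of which appears in Figure 1.

```
  MC   ───►  GMC
  │           │
  ▼           ▼
  FMC  ───►  FGMC
  ▲           ▲
  │           │
 SVCⁿ  ───►  SVC
```

*Figure 1. Reductions that hold for every query [4]. The problems in the left column have no exogenous facts.*

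Could a better reduction remove the hypotheses on the query altogether? A counterexample has to meet a strong requirement. The reduction may delete facts, make them exogenous, or add new ones, so the count must stay hidden from the Shapley values of all the resulting databases.

### Contributions

We construct two counterexamples, stated in Section 4 and proved in Section 5. The first is a decidable, isomorphism-invariant query for which MC does not reduce to SVC (Theorem 4.1). This result is unconditional and places no constraint on the databases.

The second widens the gap to FP versus #P-hard, on databases with one primary key (Theorem 4.2). This query is pseudo-connected, so the main reduction of [4] cannot be extended to schemas with keys unless #P ⊆ FP. A monotone variant needs no key but is not isomorphism-invariant (Corollary 4.3).

In Section 6 we obtain the same gap, in the same two settings, for every reduction missing from Figure 1. In particular, SVC can be easy without exogenous facts and #P-hard with them, which answers in these settings a question from [4, §7].

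## 2 Preliminaries

Constants are natural numbers, and $[m]=\{1,\dots,m\}$. A *database* is a finite set of facts over a fixed finite schema. It is *partitioned* when it is split as $D=(D_n,D_x)$ into *endogenous* and *exogenous* facts, and *purely endogenous* when $D_x=\varnothing$.

**Query languages.** A *query* maps databases to $\{0,1\}$. It is *generic* if it is invariant under permutations of the constants, and *monotone* if adding facts preserves its truth. It is *$C$-hom-closed* if its truth is preserved by homomorphisms that fix each constant in $C$.

A *support* is a database satisfying the query. Following [4], a $C$-hom-closed query is *pseudo-connected* if it has a minimal support $S$, containing a constant outside $C$, with the following property. Whenever $S'$ shares only constants of $C$ with $S$, each minimal support inside $S\cup S'$ lies inside $S$ or inside $S'$.

**Reductions.** We write $\le$ for deterministic polynomial-time Turing reducibility, and use it also for #P-hardness. The query is always fixed.

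## 3 Studied Problems

### 3.1 Shapley Value Computation

Given $D$ and $\mu\in D_n$, the problem $\mathrm{SVC}_q$ asks for

$$\mathrm{Sh}_q(D,\mu)=\sum_{T\subseteq D_n\setminus\{\mu\}}\frac{|T|!\,(|D_n|-|T|-1)!}{|D_n|!}\big(q(D_x\cup T\cup\{\mu\})-q(D_x\cup T)\big).$$

Its restriction to purely endogenous databases is $\mathrm{SVC}^n_q$.

### 3.2 Model Counting

The problem $\mathrm{GMC}_q$ asks how many sets $T\subseteq D_n$ satisfy $q(D_x\cup T)=1$. The problem $\mathrm{FGMC}_q$ asks how many such sets have a given size. Their restrictions to purely endogenous databases are $\mathrm{MC}_q$ and $\mathrm{FMC}_q$.

### 3.3 Prior Work and Relations Between Problems

For a numerical function $f$ on databases, let

$$P_f^D(p)=\sum_{T\subseteq D_n}f(D_x\cup T)\,p^{|T|}(1-p)^{|D_n|-|T|}.$$

This is the expectation of $f$ when each endogenous fact is kept independently with probability $p$. Solving $\mathrm{FGMC}_q$ amounts to computing $P_q^D$, and solving $\mathrm{GMC}_q$ amounts to computing $P_q^D(1/2)$.

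Let $D+\mu$ be $D$ with $\mu$ made exogenous, and let $D-\mu$ be $D$ with $\mu$ deleted. The identity $\int_0^1p^a(1-p)^b\,dp=a!\,b!/(a+b+1)!$ gives Owen's formula [14]:

$$\mathrm{Sh}_q(D,\mu)=\int_0^1P_q^{D+\mu}\,dp-\int_0^1P_q^{D-\mu}\,dp. \tag{1}$$

Together with $P_q^D=pP_q^{D+\mu}+(1-p)P_q^{D-\mu}$, these observations yield the arrows of Figure 1. None of these reductions adds a fact, so they remain valid under key constraints.

The earlier reductions from counting to Shapley values enlarge the instance. Aziz et al. [1] add veto players. Kara, Olteanu and Suciu [10] replace variables by disjunctions of fresh variables. The closest result to ours adds copies of part of a minimal support:

**Proposition 3.1** ([4, Lemma 4.1]). *If $C$ is finite and $q$ is $C$-hom-closed and pseudo-connected, then $\mathrm{FGMC}_q\le\mathrm{SVC}_q$.*

For *expected* Shapley values, where the reduction may choose the probabilities of the facts, equivalence with probabilistic query evaluation holds for every query [11].

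## 4 Main Results

### 4.1 Generic Queries

**Theorem 4.1.** *There is a decidable generic query $q$, over two relations of arity 24, such that $\mathrm{MC}_q\not\le\mathrm{SVC}_q$.*

Consequently, none of the four counting problems reduces to $\mathrm{SVC}_q$. Nor does the more general problem of probabilistic query evaluation (compare [6, Open Problem 1]). We do not claim that this query is monotone or can be evaluated efficiently.

### 4.2 Monotone Queries

Consider a schema with two binary relations, $\mathit{Succ}$ and $E$. A database is *keyed* if the first attribute of $\mathit{Succ}$ is a key, that is, each constant has at most one successor.

**Theorem 4.2.** *There is a pseudo-connected $\{0\}$-hom-closed query $q_1$ such that, on keyed databases:*

1. *$q_1$ can be evaluated in polynomial time;*
2. *$\mathrm{SVC}_{q_1}$ is in FP;*
3. *$\mathrm{MC}_{q_1}$ is #P-hard, even if all $\mathit{Succ}$-facts have the form $\mathit{Succ}(i,i+1)$.*

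By Proposition 3.1, $\mathrm{SVC}_{q_1}$ is #P-hard on arbitrary databases. Declaring the key therefore makes Shapley values easy while counting stays hard.

**Corollary 4.3.** *There is a monotone, polynomial-time, non-generic query for which, on arbitrary databases, SVC is in FP and MC is #P-hard.*

*Proof.* Discard every $\mathit{Succ}$-fact not of the form $\mathit{Succ}(i,i+1)$, and evaluate $q_1$ on the resulting keyed database. This defines a monotone query. The discarded facts affect none of the polynomials $P^D$, so they have Shapley value zero and leave the other values unchanged. The hard instances contain no discarded fact. ∎

The lineages of this query form a class of monotone Boolean functions that is closed under fixing variables to 0 or 1. Unless #P ⊆ FP, this closure property thus cannot replace those assumed in [1, 10].

## 5 Proofs of Main Results

We attach a signed function, called a *gadget*, to each word $w$ in an exponentially large set. Every gadget makes the same nonzero contribution to the model count. However, each integral in (1) sees very few gadgets, for one of two reasons.

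- If the database fixes few facts, the integral of every gadget vanishes by orthogonality.
- If it fixes many facts, a list-decodable code ensures that only polynomially many gadgets remain possible.

The construction uses three classical ingredients: concatenated Reed–Solomon and Hadamard codes [8], resilient functions obtained from linear codes [5], and the coefficients of Jacobi polynomials.

### 5.1 The Gadgets

The parameter $m$ ranges over the sequence $m_1=3^{10}$, $m_{t+1}=m_t^2$. Set

$$k=m^3,\qquad Q=m^{10},\qquad r=2Q^2,\qquad \ell=Q^2/3,\qquad W=\{0,1\}^{2k}.$$

**Patterns.** View $\mathbb F_Q$ as a vector space over $\mathbb F_3$, with dot product $\langle\cdot,\cdot\rangle$ in some basis. Let $J=\mathbb F_Q\times\mathbb F_Q\times\mathbb F_3$. For $w\in W$, put $F_w(X)=\sum_iw_iX^{i-1}$ and define $\pi_w:J\to\mathbb F_3$ by

$$\pi_w(\alpha,\beta,\gamma)=\langle\beta,F_w(\alpha)\rangle+\gamma.$$

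This map takes each value exactly $Q^2$ times.

**Cells.** A *cell* consists of two disjoint sets of facts, its *side 0* and its *side 1*. Let $V$ be the disjoint union of the following cells:

- $2k$ *tag cells*, with one fact on each side;
- *$x$-cells* indexed by two copies of $J$, with one fact on side 0 and two on side 1;
- *$y$-cells* indexed by $m^3$ copies of $J$, with one fact on each side.

Then $n=|V|=4k+18Q^2+6m^3Q^2\le m^{24}\le 2^m$. A subset of $V$ is *valid* if it consists of exactly one side of each cell.

In each copy of $J$, call cell $i$ *free for $w$* if $\pi_w(i)=2$. There are $r$ free $x$-cells and $m^{23}$ free $y$-cells. For $x\in\{0,1\}^r$ and $y\in\{0,1\}^{m^{23}}$, let $S(w,x,y)$ be the valid set in which the tags spell $w$, the free cells spell $x$ and $y$, and each other cell $i$ takes side $\pi_w(i)$. Writing $|x|$ for the number of ones in $x$, we have

$$|S(w,x,y)|=\nu+|x|,\qquad\text{where }\nu=(n-r)/2.$$

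**Hashing.** Read $y$ as $m^{22}$ elements $y_i$ of $\mathbb F_{2^m}$. Fix distinct $\xi_i\in\mathbb F_{2^m}$ and let

$$H(y)=\Big(\sum_iy_i\xi_i^s\Big)_{0\le s<m^{22}-r}.$$

Any $m^{22}-r$ columns of this linear map form an invertible Vandermonde matrix. Hence $H(y)$ is uniform if at most $r$ bits of $y$ are fixed and the others are uniformly random.

Let $H_0(y)$ be the first $r$ coordinates of $H(y)$, read as an integer in $[0,2^{mr})$. Let $H_1(y)$ be the remaining coordinates. We call the values of $H_1$ *locations*. Note that $|\ker H_1|=2^{2mr}$.

**Gadgets.** Put $d=\nu-\ell$ and

$$\omega_j=\frac{((d+r)!)^2}{(d+j)!\,(d+r-j)!}\qquad(0\le j\le r).$$

Each $\omega_j$ is a product of $r$ integers that are at most $n$, so $\omega_j\le2^{mr}$. For $w\in W$ and a location $\lambda$, define

$$g_{w,\lambda}(S(w,x,y))=(-1)^{|x|}\quad\text{if }H_1(y)=\lambda\text{ and }H_0(y)<\omega_{|x|},$$

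and let $g_{w,\lambda}$ be zero on all other subsets of $V$. At most one gadget is nonzero on any given set.

A partitioned database $\rho\subseteq V$ *fixes* the facts of $V\setminus\rho_n$. It is *light* if it fixes at most $\ell$ facts, and *heavy* otherwise. For a word $v$ of length at most $2k$, let $\rho_v$ be the purely endogenous database obtained from $V$ by deleting side $1-v_i$ of tag $i$, for each $i\le|v|$.

**Lemma 5.1.** *Write $P^\rho_{w,\lambda}$ for $P^\rho_{g_{w,\lambda}}$.*

1. *$P^\rho_{w,\lambda}$ is computable in time $\mathrm{poly}(m)$.*
2. *For heavy $\rho$, one can compute in time $\mathrm{poly}(m)$ a list $\mathcal L(\rho)\subseteq W$ such that $P^\rho_{w,\lambda}=0$ for all $w\notin\mathcal L(\rho)$ and all $\lambda$.*
3. *For light $\rho$, the polynomial $P^\rho_{w,\lambda}$ does not depend on $\lambda$, and $\int_0^1p^a(1-p)^bP^\rho_{w,\lambda}\,dp=0$ for all $a,b\in\mathbb N$ with $a+b\le\ell$.*
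4. *There are polynomials $\Gamma_i$ with $\Gamma_i(1/2)\ne0$ such that, for $v$ of length $i$, the polynomial $P^{\rho_v}_{w,\lambda}$ is $\Gamma_i$ if $v$ is a prefix of $w$, and zero otherwise.*

*Proof.* Call $S$ *compatible* with $\rho$ if $\rho_x\subseteq S\subseteq\rho_x\cup\rho_n$. Call a cell *touched* if $\rho$ fixes one of its facts. Compatibility allows both sides of an untouched cell, and at most one side of a touched cell.

If no set $S(w,x,y)$ is compatible, then $P^\rho_{w,\lambda}=0$ for all $\lambda$. Otherwise, the compatible pairs $(x,y)$ are those with prescribed values on the touched free cells. With $a_0=|\rho_x|$ and $b_0=|V\setminus\rho|$, we then get

$$P^\rho_{w,\lambda}=\sum_{j=0}^r(-1)^jX_jY_j\;p^{\nu+j-a_0}(1-p)^{\nu+r-j-b_0}. \tag{2}$$

Here $X_j$ counts the allowed $x$ with $|x|=j$, and $Y_j$ counts the allowed $y$ with $H_1(y)=\lambda$ and $H_0(y)<\omega_j$. If $t_0$ bits of $x$ are forced to 0 and $t_1$ bits to 1, then in terms of falling factorials

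$$X_j=\binom{r-t_0-t_1}{j-t_1}=\binom rj\frac{j^{\underline{t_1}}\,(r-j)^{\underline{t_0}}}{r^{\underline{t_0+t_1}}}. \tag{3}$$

*Item 1.* The interval $[0,\omega_j)$ splits into at most $mr+1$ blocks, each obtained by prescribing leading bits. Since $H$ is $\mathbb F_2$-linear, each block contributes to $Y_j$ the number of solutions of a linear system. Gaussian elimination therefore evaluates (2).

*Item 2.* If no valid set is compatible, return the empty list. Otherwise, more than $Q^2/9$ cells are touched, and at least $Q^2/10$ of them are not tags. In one of the $m^3+2$ copies of $J$, the touched cells thus form a fraction at least $\varepsilon=1/(40m^3)$. Let $\tau(i)$ be the side forced on a touched cell $i$ of this copy.

Call $\alpha\in\mathbb F_Q$ *dense* if a fraction at least $\varepsilon/2$ of the cells $(\alpha,\cdot,\cdot)$ is touched. The number $N$ of dense elements is at least $\varepsilon Q/2$. For dense $\alpha$, let

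$$B_\alpha=\{b\in\mathbb F_Q:\ \langle\beta,b\rangle+\gamma\ne1-\tau(\alpha,\beta,\gamma)\text{ for all touched }(\alpha,\beta,\gamma)\}.$$

If some $S(w,x,y)$ is compatible, then $F_w(\alpha)\in B_\alpha$ for every dense $\alpha$.

For uniformly random $(\beta,\gamma)$, the values $\langle\beta,b\rangle+\gamma$ for distinct $b$ are uniform and pairwise independent. By Chebyshev's inequality, if $B_\alpha$ is nonempty, its elements all miss a given symbol with probability at most $2/|B_\alpha|$. At every touched cell they all miss 0 or they all miss 1. Hence $\varepsilon/2\le4/|B_\alpha|$, that is, $|B_\alpha|\le8/\varepsilon$.

We now use the theorem of Guruswami and Sudan [7]: given $M$ distinct points of $\mathbb F_Q^2$, all polynomials of degree at most $\delta$ passing through more than $\sqrt{\delta M}$ of them can be listed in time polynomial in $M$ and $Q$. Apply it with $\delta=2k$ to the at most $8N/\varepsilon$ points $(\alpha,b)$ with $\alpha$ dense and $b\in B_\alpha$. Each relevant $F_w$ passes through $N$ of these points. This suffices, because

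$$N\ge m^7/80>640\,m^6=16k/\varepsilon.$$

*Item 3.* At most $\ell\le r$ bits of $y$ are fixed. So $Y_j=Y\omega_j$, for a number $Y$ independent of $j$ and $\lambda$. Next,

$$\omega_j\int_0^1p^{\nu+j-a_0+a}(1-p)^{\nu+r-j-b_0+b}\,dp$$

equals, up to a factor independent of $j$,

$$\frac{(d+j+\ell-a_0+a)!}{(d+j)!}\cdot\frac{(d+r-j+\ell-b_0+b)!}{(d+r-j)!}.$$

As $a_0,b_0\le\ell$, this is a polynomial in $j$ of degree $2\ell-a_0-b_0+a+b$. By (3), $X_j/\binom rj$ is a polynomial in $j$ of degree at most $a_0+b_0$. The integral in the statement thus has the form $\sum_j(-1)^j\binom rjR(j)$, where $\deg R\le3\ell<r$. This is an $r$-th finite difference of $R$, so it is zero.

*Item 4.* If $v$ is not a prefix of $w$, no set $S(w,x,y)$ is compatible with $\rho_v$. Otherwise (2) gives

$$\Gamma_i=2^{mr}\sum_j(-1)^j\binom rj\omega_j\,p^{\nu+j}(1-p)^{\nu+r-j-i}. \tag{4}$$

So $\Gamma_i(1/2)$ is a positive multiple of $\sum_j(-1)^j\binom rj\binom{2d+r}{d+j}$. This sum is the constant term of $z^{-d}(1-1/z)^r(1+z)^{2d+r}$, and hence its mean on the unit circle. At the point of argument $\vartheta$, the expression equals

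$$(-1)^{r/2}\big(2\sin(\vartheta/2)\big)^r\big(2\cos(\vartheta/2)\big)^{2d+r}.$$

Both exponents are even, so the mean is nonzero. ∎

### 5.2 Proof of Theorem 4.1

A generic query must treat all copies of $V$ in a database alike. We would like to sum a gadget over these copies, but the sum need not stay in $\{-1,0,1\}$. We use the locations to prevent two summands from being nonzero together.

Realize $V$ as a set of facts over $[m]$, with relations $R_0,R_1$ of arity 24. Give each $y$-cell its own tuple $\bar a$ and the sides $R_0(\bar a)$ and $R_1(\bar a)$. Assign $m^2$ of the $m^3$ copies of $J$ to each $i\in[m]$, and let the tuples of those copies start with $i$. For every $w$, each constant of $[m]$ then occurs in at least $m^{22}$ free $y$-cells. The other cells receive arbitrary unused facts.

Let $U=[2^m]$, and let $D_0$ be the purely endogenous database of all facts over $[m]$.

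**Lemma 5.2.** *There are functions $h_w$, for $w\in W$, from databases over $U$ to $\{-1,0,1\}$ such that:*

1. *each $h_w$ is invariant under permutations of $U$ and vanishes on databases with fewer than $m$ constants, and at most one $h_w$ is nonzero on each database;*
2. *$P^{D_0}_{h_w}(1/2)\neq0$ for every $w$;*
3. *for every partitioned $D$ over $U$, we have $\int_0^1P^D_{h_w}\,dp=0$ for all but $2^{m^2}\mathrm{poly}(m)$ words $w$.*

*Proof.* A *site* is a triple $(\varphi,O,w)$, where $\varphi:[m]\to U$ is injective, $O$ is a database over $U$ disjoint from $\varphi(V)$, and $w\in W$. A *tile* is a site together with a location $\lambda$. Its *points* are the databases $O\cup\varphi(S)$ with $g_{w,\lambda}(S)\neq0$. Permutations of $U$ act on sites and tiles, leaving $w$ and $\lambda$ unchanged.

A tile has at most $2^{r+2mr}$ points. A database is a point of at most $2^{m^2}$ tiles, because the database and $\varphi$ determine the tile. So a tile meets at most

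$$\Delta=2^{r+2mr+m^2}\le2^{6m^{21}}$$

tiles. The number of locations is $\Lambda=2^{m^{23}-4m^{21}}$. Call a tile *bad* if it shares a point with a different tile of its own orbit.

*Step 1: at most half of the tiles of a site are bad.* Fix the site $(\varphi,O,w)$, and suppose its tile with location $\lambda$ is bad. Then some permutation $\sigma$ moves this tile but maps one of its points to a point of the same tile. We have $\sigma\varphi\neq\varphi$, since otherwise $\sigma O=O$ and the tile would be fixed. Put $\psi=\sigma^{-1}\varphi\ne\varphi$. There are then $x,x',y$ and $\kappa\in\ker H_1$ with $H_1(y)=\lambda$ and

$$S(w,x',y+\kappa)=\{\mu\in V:\ \psi(\mu)\in O\cup\varphi(S(w,x,y))\}. \tag{5}$$

There are at most $\Delta$ choices of $(\psi,x,\kappa)$. Fix one, and choose $i$ with $\psi(i)\neq\varphi(i)$. Let $C$ be a free $y$-cell containing the constant $i$, let $y_C$ be its bit, and let $\mu_C$ be its $R_1$-fact.

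The fact $\psi(\mu_C)$ is an $R_1$-fact different from $\varphi(\mu_C)$. Its membership in $O\cup\varphi(S(w,x,y))$ is therefore either independent of $y$, or given by a bit $y_{C'}$ with $C'\ne C$. Thus (5) prescribes either $y_C$ or $y_C+y_{C'}$ over $\mathbb F_2$.

These equations mention at least $m^{22}$ unknowns, and each mentions at most two. Their rank is hence at least $m^{22}/2$. Since $y$ determines $\lambda$, the number of bad locations is at most $\Delta\,2^{m^{23}-m^{22}/2}\le\Lambda/2$.

*Step 2: choosing locations.* Form a graph whose vertices are the orbits of tiles that are not bad. Join two distinct orbits if they contain tiles with a common point. The maximum degree is at most $\Delta$, because every neighbour of an orbit meets a fixed representative of that orbit. Group the vertices according to the orbit of their site. By Step 1, each group has at least $\Lambda/2\ge2\Delta$ vertices.

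Haxell's theorem [9] states that if a graph of maximum degree at most $\Delta$ is partitioned into groups of size at least $2\Delta$, then it has an independent set with one vertex in each group. We obtain a permutation-invariant choice $\lambda(\varphi,O,w)$ of one location per site, such that the chosen tiles have pairwise disjoint sets of points.

*Step 3: the functions.* Writing $\varphi^{-1}(T)=\{\mu\in V:\varphi(\mu)\in T\}$, define

$$h_w(T)=\sum_\varphi g_{w,\,\lambda(\varphi,\,T\setminus\varphi(V),\,w)}\big(\varphi^{-1}(T)\big).$$

A summand is nonzero exactly when $T$ is a point of the corresponding chosen tile. Such a point contains all $m$ constants $\varphi(i)$. This proves item 1.

Let $T$ be drawn from $D$ with parameter $p$, and put $\rho^\varphi=(\varphi^{-1}(D_n),\varphi^{-1}(D_x))$. The sets $T\setminus\varphi(V)$ and $\varphi^{-1}(T)$ are independent. The expectation of the summand for $\varphi$ is therefore a weighted average of the values $P^{\rho^\varphi}_{w,\lambda}(p)$ over $\lambda$.

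If $\rho^\varphi$ is light, Lemma 5.1(3) shows that this average is $P^{\rho^\varphi}_{w,0}(p)$, which has integral zero. If $\rho^\varphi$ is heavy, the average is zero unless $w\in\mathcal L(\rho^\varphi)$. There are at most $2^{m^2}$ maps $\varphi$, so item 3 follows.

Finally, take $D=D_0$. Each of the $m!$ maps with image $[m]$ contributes $\Gamma_0$. For any other map, both sides of some $y$-cell are absent, so it contributes zero. Hence $P^{D_0}_{h_w}=m!\,\Gamma_0$, which proves item 2. ∎

We conclude with a stage construction in the style of [2]. Enumerate the polynomially clocked oracle machines $\mathcal A_1,\mathcal A_2,\dots$. Before stage $i$, the query is defined on the databases with at most $N_{i-1}$ constants. Initially $N_0=0$ and $q(\varnothing)=0$.

At stage $i$, choose $m>N_{i-1}$ so large that:

- the clock of $\mathcal A_i$ on input $D_0$ is at most $2^m$;
- the bound of Lemma 5.2(3), multiplied by $2^{m+1}$, is less than $|W|=2^{2m^3}$.

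Put $N_i=2^m$. By invariance, each $h_w$ extends to all databases with at most $N_i$ constants. Extend the query provisionally to these databases by declaring a new database true exactly when some $h_w$ takes the value $-1$ on it. Call this extension $q'$. By Lemma 5.2(1), each $q'+h_w$ is also a generic Boolean extension of the earlier stages.

Run $\mathcal A_i$ on $D_0$ with oracle $\mathrm{SVC}_{q'}$. It makes at most $2^m$ calls, each on a database with at most $N_i$ constants. By (1), each answer is a difference of two integrals. By Lemma 5.2(3) and the choice of $m$, there is a word $w$ such that replacing $q'$ by $q'+h_w$ changes none of these answers.

The machine then gives the same output for both extensions. By Lemma 5.2(2), they have different model counts on $D_0$. Keep an extension for which the output is wrong.

Later stages alter neither this run nor this count. So no $\mathcal A_i$ reduces $\mathrm{MC}_q$ to $\mathrm{SVC}_q$. Every stage is a finite search, so $q$ is decidable. ∎

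### 5.3 Proof of Theorem 4.2

We obtain monotonicity from a weighted version of slice functions [3]. A *slice family* provides the following for each $m$:

- a set $V$ of at most $m^{24}$ elements, with weights in $\{1,2\}$, and a threshold $\theta$;
- a function $u:2^V\to\{0,1\}$ that vanishes on sets of weight other than $\theta$;
- a set $Z\subsetneq V$ of weight $\theta$ with $u(Z)=0$.

These objects must be constructible, and $u$ evaluable, in time $\mathrm{poly}(m)$. We write $V_t,u_t,Z_t$ when $m=m_t$.

**Lemma 5.3.** *For every slice family there is a pseudo-connected $\{0\}$-hom-closed query $q$, evaluable in polynomial time on keyed databases, with the following properties.*

1. *From a keyed $D$, one can compute in polynomial time polynomials $P_0,M_t$ and partitioned sets $\rho_t\subseteq V_t$ such that*
$$P_q^D=P_0+\sum_tM_t\,P^{\rho_t}_{u_t}.$$
*Only indices with $m_t\le|D|$ occur. Each $M_t$ is zero or has the form $p^a(1-p)^b$ with $a+b\le m_t^{13}$. If $D$ is purely endogenous, so is each $\rho_t$.*

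2. *From a partitioned $\rho\subseteq V_t$, one can compute in time $\mathrm{poly}(m_t)$ a database $D$, a fact $\mu\in D_n$, an integer $e\ge1$ and a polynomial $P_0$ such that*
$$P_q^D=p^e(P_0+P^\rho_{u_t}),\qquad \mathrm{Sh}_q(D,\mu)=\int_0^1p^{e-1}(P_0+P^\rho_{u_t})\,dp.$$
*All $\mathit{Succ}$-facts of $D$ have the form $\mathit{Succ}(i,i+1)$. If $\rho$ is purely endogenous, so is $D$.*

*Proof.* Call $S\subseteq V_t$ *accepted* if its weight exceeds the threshold or $u_t(S)=1$. The accepted sets are closed upwards. They remain so if we add $Z_t$, which is itself not accepted.

Let $L_t=m_1^{12}+\dots+m_t^{12}$, and identify $V_t$ with a set of pairs of integers from $(L_{t-1},L_t]$. A *walk* is a sequence $0=a_0,a_1,\dots$ in which consecutive constants are linked by $\mathit{Succ}$-facts. Its *trace* at level $s$ is

$$S_s=\{(i,j)\in V_s: E(a_i,a_j)\text{ holds}\}.$$

A walk of length $L_t$ is *successful* if both of the following hold:

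- for each $s<t$, the trace $S_s$ is accepted or equals $Z_s$;
- the trace $S_t$ is accepted, or the walk repeats a constant.

Let $q$ state that a successful walk exists. A homomorphism fixing 0 preserves walks and repetitions, and can only enlarge traces. So $q$ is $\{0\}$-hom-closed.

*Pseudo-connectedness.* Let $S$ consist of a simple path of length $L_1$ from 0, together with the $E$-facts of a minimal accepted subset of $V_1$. This is a minimal support. Suppose $S'$ shares at most the constant 0 with $S$, and take a successful walk in some $T\subseteq S\cup S'$.

If the walk starts in $S$, it uses only facts of $S$. If it starts in $S'$ and never returns to 0, it uses only facts of $S'$. Otherwise it first returns to 0 at some step $i$, say with $L_{s-1}<i\le L_s$. Repeating these $i$ steps up to length $L_s$ gives a successful walk in $T\cap S'$. Thus $T\cap S$ or $T\cap S'$ is a support, as required.

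*Item 1.* In a keyed $D$, let $a_0,\dots,a_N$ be the longest walk without repetition. There is at most one fact $\mathit{Succ}(a_N,\cdot)$, and it closes a cycle. Every walk follows this path and then that cycle. Let $t^*$ be the least index with $L_{t^*}>N$.

In a shortest successful walk, of length $L_t$, the prefix of length $L_{t-1}$ has no repetition, and $S_s=Z_s$ for all $s<t$. Hence $T\subseteq D$ satisfies $q$ exactly when one of the following mutually exclusive events occurs:

- for some $t<t^*$, the set $T$ contains the first $L_t$ path facts, $S_s=Z_s$ for all $s<t$, and $S_t$ is accepted;
- $T$ contains the whole path and the closing fact, and $S_s=Z_s$ for all $s<t^*$.

This description gives polynomial-time evaluation. In the event for $t$, the conditions other than acceptance of $S_t$ prescribe the presence or absence of at most

$$L_t+\sum_{s<t}|V_s|\le4m_t^{12}\le m_t^{13}$$

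facts. Let $M_t$ be the probability of these conditions. They are independent of $S_t$. Let $\rho_t$ be the trace of $D$ at level $t$, with its partition.

The probability that $S_t$ is accepted is $P^{\rho_t}_{u_t}$ plus the probability that its weight exceeds the threshold. The latter is computable by dynamic programming. Collect these threshold terms, multiplied by $M_t$, into $P_0$, together with the probability of the last event.

*Item 2.* Take the path $0,1,\dots,L_t$ and the $E$-facts of $Z_1,\dots,Z_{t-1}$. Make them endogenous, and let $e$ be their number. Add the $E$-facts of $\rho$, with their partition. No subset of any $Z_s$ is accepted, so $q$ requires all of the first $e$ facts and acceptance at level $t$. This gives the first identity, with $P_0$ the threshold term. The second follows from (1) with $\mu=\mathit{Succ}(0,1)$. ∎

We can now prove the theorem. Call $w=vz$, with $v,z\in\{0,1\}^k$, *good* if $v$ is a padded encoding of a CNF formula on at most $k$ variables and $z$ satisfies that formula. Let $\#v$ be the number of good words with prefix $v$. Consecutive values of $m$ are polynomially related, so computing $\#v$ is #P-hard by reduction from #SAT [15].

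Take $V$ from Section 5.1, and weight its facts so that each side of each cell has weight 2. All valid sets then have the same weight $\theta$. Let $\mathrm{par}(S)$ be 1 if $S$ is valid and an odd number of $x$-cells take side 1, and 0 otherwise. Define

$$u=\mathrm{par}+\sum_{w\text{ good}}g_{w,0}. \tag{6}$$

In $S(w,x,y)$, exactly $2Q^2+|x|$ of the $x$-cells take side 1. So a gadget takes the value $-1$ only where $\mathrm{par}=1$, and the value $+1$ only where $\mathrm{par}=0$. Hence $u$ is Boolean. It can be evaluated in polynomial time, since the tags reveal $w$.

Let $Z$ take side 0 in every cell. Every pattern $\pi_w$ contains a 1, so $u(Z)=0$. We have thus defined a slice family, and we let $q_1$ be the query given by Lemma 5.3. Note that $P^\rho_{\mathrm{par}}$ is computable by dynamic programming over the cells.

*Shapley values are easy.* By (1) and Lemma 5.3(1), it suffices to compute

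$$\sum_{w\text{ good}}\int_0^1p^a(1-p)^bP^\rho_{w,0}\,dp\qquad\text{for }a+b\le m^{13}\le\ell.$$

If $\rho$ is light, the sum is zero by Lemma 5.1(3). If $\rho$ is heavy, compute $\mathcal L(\rho)$, keep its good words, and evaluate their terms by Lemma 5.1(1).

*Counting is hard.* By Lemma 5.1(4),

$$P_u^{\rho_v}=P^{\rho_v}_{\mathrm{par}}+\#v\cdot\Gamma_k. \tag{7}$$

Since $\rho_v$ is purely endogenous, Lemma 5.3(2) obtains $P_u^{\rho_v}(1/2)$ from one call to $\mathrm{MC}_{q_1}$. The number $\Gamma_k(1/2)$ is nonzero and computable in polynomial time, so we recover $\#v$. ∎

## 6 Extensions and Variants

Two more slice families settle the remaining pairs of problems in Figure 1.

### 6.1 Counting Without Sizes

**Proposition 6.1.** *There is a pseudo-connected $\{0\}$-hom-closed query $q_2$ for which, on keyed databases, GMC is in FP and $\mathrm{SVC}^n$ is #P-hard.*

*Proof.* Repeat the construction of $q_1$ with $\omega_j=1$ for all $j$. Items 1 and 2 of Lemma 5.1 and identities (2), (4) and (7) are unaffected.

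For light $\rho$, the value of (2) at $p=1/2$ is a multiple of $\sum_j(-1)^jX_j$. This sum vanishes because some free $x$-cell is untouched. For heavy $\rho$, we use the list $\mathcal L(\rho)$ as before. Hence $P^D_{q_2}(1/2)$ is computable in polynomial time.

On the other hand, (4) becomes

$$\Gamma_k=2^{mr}p^\nu(1-p)^{\nu-k}(1-2p)^r.$$

Since $r$ is even, $\int_0^1p^{e-1}\Gamma_k\,dp>0$. By (7) and Lemma 5.3(2), one Shapley value in a purely endogenous database determines $\#v$. ∎

### 6.2 Purely Endogenous Databases

**Proposition 6.2.** *There is a pseudo-connected $\{0\}$-hom-closed query $q_3$ for which, on keyed databases, FMC is in FP while GMC and SVC are #P-hard.*

*Proof.* Let $V$ consist of $2k$ triples $\{\alpha_i,\beta_i,\gamma_i\}$ of elements of weight 1, and let $\theta=4k$. Call a set *valid* if it omits exactly one element of each triple. A valid set *spells* the word $w$ in which $w_i=1$ exactly when $\gamma_i$ is omitted.

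On valid sets, let $\mathrm{par}$ be the parity of the number of omitted elements $\alpha_i$. On valid sets spelling $w$, let $g_w=(-1)^{\mathrm{par}}$. Both functions are zero elsewhere. Put $u=\mathrm{par}+\sum_{w\text{ good}}g_w$, and let $Z$ be any invalid set of size $4k$. This is a slice family, and Lemma 5.3 gives $q_3$. Again, $P^\rho_{\mathrm{par}}$ is computable by dynamic programming.

The polynomial $P^\rho_{g_w}$ is a product of one factor per triple. Suppose $\rho$ is purely endogenous. If it contains all of triple $i$, the factor for $w_i=0$ is $p^2(1-p)-p^2(1-p)=0$. Otherwise, at most one pair from that triple is available. So at most one word $w$ has $P^\rho_{g_w}\ne0$, and this word can be read from $\rho$. By Lemma 5.3(1), FMC is in FP.

For hardness, define $\rho$ from $v\in\{0,1\}^k$ as follows. Make every $\alpha_i$ exogenous. For $i\le k$, keep only one of $\beta_i,\gamma_i$, chosen to spell $v_i$, and make it exogenous. For $i>k$, make both endogenous. Then

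$$P_u^\rho=P^\rho_{\mathrm{par}}+\#v\cdot\big(p(1-p)\big)^k.$$

By Lemma 5.3(2), one call to either GMC or SVC determines $\#v$. ∎

### 6.3 Completeness of the Diagram

**Theorem 6.3.** *Let $X\neq Y$ be problems in Figure 1 with no directed path from $X$ to $Y$. In each of the following settings, there is a query $q$ for which $Y_q$ is in FP and $X_q$ is #P-hard:*

1. *$q$ is pseudo-connected and $\{0\}$-hom-closed, and databases are keyed;*
2. *$q$ is monotone, polynomial-time and non-generic, and databases are arbitrary.*

*Proof.* Propagating the preceding results along the arrows gives the following table.

| Query | In FP | #P-hard |
|---|---|---|
| $q_1$ | SVC, SVCⁿ | MC, GMC, FMC, FGMC |
| $q_2$ | GMC, MC | SVCⁿ, SVC, FMC, FGMC |
| $q_3$ | FMC, MC, SVCⁿ | GMC, SVC, FGMC |

The three rows handle $Y=\mathrm{SVC}$, $Y=\mathrm{GMC}$ and $Y=\mathrm{FMC}$, respectively. Rows 2 and 3 together handle $Y=\mathrm{MC}$, and rows 1 and 3 handle $Y=\mathrm{SVC}^n$. Every problem has a path to FGMC. This proves item 1, and the argument of Corollary 4.3 gives item 2. ∎

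## 7 Discussion

Some hypothesis on the query is necessary for a reduction from counting to SVC, and genericity is not enough. Unless #P ⊆ FP, pseudo-connectedness is not enough either once the schema has a key. The reduction of [4] duplicates the facts around a constant, and Theorem 4.2 shows that this step has no general key-preserving substitute.

Our queries are built for the purpose, and we have made no attempt to optimize the exponents or the arity. They are not finite unions of conjunctive queries, and they give no separation for that class. Our FP versus #P gaps also require either a key or interpreted constants. We leave open whether some generic query has SVC in FP and #P-hard model counting on unconstrained databases.
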